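# Two regimes of lossy compression from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marzen and DeDeo found two regimes for the cost of representing $N$ equally likely states, when errors carry non-negative penalties and correct perception carries none. The cost is bounded if every state can be cheaply confused with a fixed fraction of the others. It grows as $\log N$ if the error budget is a fixed fraction, less than one, of a positive minimum penalty. We derive their finite-$N$ bounds from $\ln z\le z-1$, applied to one random variable and to its reciprocal. A single calculation gives both high-fidelity bounds, without Fano's inequality, entropy identities or optimality conditions. Their lower bound needs two small corrections, which we show to be necessary. For independent, identically distributed penalties, the method also gives the almost-sure limit of the cost above the threshold and its exact logarithmic slope below it.

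---

A forager that can afford to confuse two edible berries needs less memory than one that must tell them apart. As new kinds of berry appear, its memory may or may not have to grow. Marzen and DeDeo [1] used rate-distortion theory [2] to locate the boundary between these outcomes. Their main result is a set of inequalities: one caps the cost of a tolerant organism, and two enclose the cost of an exacting one.

The original proof treats these separately. Each upper bound comes from the entropies of a particular codebook. The lower bound comes from solving an auxiliary optimization problem, by an appeal to symmetry and to fixed-point equations. One can replace that step with Fano's inequality [3, 4], which then needs a proof of its own.

Here one device does all three jobs. A matrix of weights whose rows average to one gives an upper bound, and a matrix whose columns average to one gives a lower bound. The two bounds have the same formula, so one family of matrices suffices for each regime. We state the results in the main text. The complete proof of the theorem of Ref. [1] is in parts 1–3 of the Supplementary Information, and part 4 finds the exact asymptotics for random environments.

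## I. Rate Distortion Theory

Throughout, the state $x$ is uniform on a set of size $N\ge2$, and the percept $y$ takes values in the same set. The penalties satisfy $d(x,y)\ge0$ and $d(x,x)=0$, and need not be symmetric. We write $d_{\min}$ for the smallest off-diagonal penalty and $\bar d$ for the mean off-diagonal penalty.

A codebook $p(y|x)$ determines a distribution of percepts $p(y)$ and an expectation $\mathbb E$ over pairs $(x,y)$. It is *admissible* for a budget $D\ge0$ if $\mathbb E[d]\le D$. Its rate, and the least admissible rate, are

$$
I=\mathbb E\left[\ln\frac{p(y|x)}{p(y)}\right],\qquad R(D)=\min_{\mathbb E[d]\le D} I. \tag{1}
$$

We use natural logarithms, with $0\ln0=0$. Dividing a rate by $\ln2$ gives bits.

Let $w(x,y)\ge0$ be a matrix of weights. Our tool is the following pair of bounds (see Supplementary Information).

**Row bound.** *If every row of $w$ averages to one, then the codebook $p(y|x)=w(x,y)/N$ satisfies*

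$$
I\le\mathbb E[\ln w]. \tag{2a}
$$

**Column bound.** *If every column of $w$ averages to one, then every codebook satisfies*

$$
I\ge\mathbb E[\ln w]. \tag{2b}
$$

These are the classical variational bounds on mutual information, specialized to a uniform source. They underlie the methods of Berger [5] and Blahut [6] for computing $R(D)$, and are also familiar in machine learning [7, 8].

By a *random environment* we mean one whose off-diagonal penalties are independent copies of a finite random variable $\xi\ge0$, with a law that does not depend on $N$. We assume no moments, and the matrices for different $N$ may be coupled in any way. Averages over $\xi$ are written $\langle\cdot\rangle$. The threshold between the regimes is then the floor of the distribution,

$$
a=\inf\{t:\Pr(\xi\le t)>0\}.
$$

Almost surely, $d_{\min}\ge a$ for every $N$.

## II. The Low-Fidelity Regime

Following Ref. [1], call $y$ a synonym of $x$ if $d(x,y)\le D$. Let $N_D(x)\ge1$ count the synonyms of $x$, including $x$ itself.

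**Theorem, first part** [1]. *For every environment and every $D\ge0$,*

$$
R(D)\le\frac1N\sum_x\ln\frac{N}{N_D(x)}. \tag{3}
$$

*In a random environment, for fixed $D$ with $\Pr(\xi\le D)>0$, almost surely*

$$
\limsup_{N\to\infty}R(D)\le\ln\frac1{\Pr(\xi\le D)}. \tag{4}
$$

The proof spreads each row's weight evenly over the synonyms. If $N_D(x)\ge\kappa N$ for all $x$ and some $\kappa>0$, then Eq. 3 caps the cost at $\ln(1/\kappa)$, however the penalties are correlated.

Ref. [1] also describes the cost as approaching a constant, which an upper bound alone does not establish. A sequel [9], which draws the state probabilities from a Dirichlet distribution, gives numerical evidence, analyzes the extremes of low and high distortion, and leaves convergence in between open. For equally likely states, a third choice of weights proves convergence. In a random environment, for fixed $D>a$, almost surely

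$$
\lim_{N\to\infty}R(D)=-\ln\min_{\beta\ge0}\big\langle e^{\beta(D-\xi)}\big\rangle<\infty. \tag{5}
$$

This is the Cramér–Chernoff exponent of $\xi$ [10]. Shannon [2] solved the case in which all rows and columns contain the same list of penalties, and our proof is an approximate version of that symmetry. The same exponential averages occur in the low-distortion calculation of Ref. [9].

For exponential penalties of unit mean and $0<D\le1$, the limit is $\ln(1/D)-1+D$. At $D=0.01$ this is 5.2 bits, compared with the bound of 6.6 bits quoted in Ref. [1].

## III. The High-Fidelity Regime

Below $d_{\min}$, a state's only synonym is itself, and what matters is how often the organism errs. For $0\le c\le1$, define

$$
\begin{aligned}
F_N(c)&=(1-c)\ln\big(N(1-c)\big)+c\ln\frac{Nc}{N-1}\\
&=\ln N-H_b(c)-c\ln(N-1),
\end{aligned}
$$

where $H_b(c)=-c\ln c-(1-c)\ln(1-c)\le\ln2$.

**Theorem, second part** [1]. *For every environment with $d_{\min}>0$,*

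$$
R(D)\le F_N(D/\bar d)\qquad\text{if }0\le D\le\bar d, \tag{6a}
$$

$$
R(D)\ge F_N(D/d_{\min})\qquad\text{if }0\le D\le(1-1/N)\,d_{\min}. \tag{6b}
$$

*Consequently, for all $0\le D\le d_{\min}$,*

$$
\left(1-\frac D{d_{\min}}\right)\ln N-\ln2\;\le\;R(D)\;\le\;\left(1-\frac D{\bar d}\right)\ln N. \tag{7}
$$

The proof uses weights with one value on the diagonal and another off it. Their rows and columns both average to one, so they give bounds in both directions. Eq. 6a needs only $\bar d>0$.

This statement differs from the one printed in Ref. [1] in two places, and both changes are forced. Take all off-diagonal penalties equal to one. Then Eqs. 6a and 6b give $R(D)=F_N(D)$ up to $D=1-1/N$, where the rate reaches zero.

First, Ref. [1] states Eq. 6b for all $D\le d_{\min}$. In our example this fails whenever $1-1/N<D\le1$. There $R(D)=0$, while $F_N(D)$ is positive, being the relative entropy between coins of bias $D$ and $1-1/N$.

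Second, Ref. [1] obtains Eq. 7 to leading order in $N$ and prints it without the $-\ln2$. Our example has $R(1/2)=\frac12\ln N-\ln2+o(1)$, so this constant cannot be improved.

The simulations in Ref. [1] suggest that the lower bound has the correct slope for random penalties, and this is true. In a random environment with $a>0$, for fixed $0\le D\le a$, almost surely

$$
\lim_{N\to\infty}\frac{R(D)}{\ln N}=1-\frac Da. \tag{8}
$$

## IV. Poised Perception

Ref. [1] argues that rising complexity pushes organisms out of the high-fidelity regime. The bounds make this quantitative. Take a random environment with $a>0$, fix $\beta>0$, and let $D_N$ minimize the total cost $D+\beta^{-1}R(D)$.

By Eq. 4, the total cost at $D=a+1$ is almost surely bounded over $N$, say by $K$. Hence $R(D_N)\le\beta K$. If $D_N<a$, then Eq. 7 gives $(1-D_N/a)\ln N\le\beta K+\ln2$. In all cases, therefore,

$$
D_N\ge a\left(1-\frac{\beta K+\ln2}{\ln N}\right).
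$$

At a fixed price for memory, an optimal organism can remain only $O(1/\ln N)$ below the threshold.

## V. Discussion

The table compares the proof with the original and with the shortest alternative we know, which goes through Fano's inequality.

| Bound | Ref. [1] | Via Fano's inequality | Here |
|---|---|---|---|
| Eq. 3 | Entropy decomposition and the maximum-entropy bound | As in Ref. [1] | Row bound |
| Eq. 6a | Percept distribution and the grouping rule for entropy | As in Ref. [1] | Row bound and Eq. A1 |
| Eq. 6b | Comparison of distortion-rate functions, then optimality of a symmetric codebook | Chain rule [3] or data processing [4], then monotonicity of $F_N$ | Column bound and the same Eq. A1 |

The ingredients are not new. The codebooks for Eqs. 3 and 6a are those of Ref. [1]. The closest precedent for the lower bound is Gallager's proof of Fano's inequality [11], which also uses $\ln z\le z-1$ with two-valued weights, tuned to the actual error probability. Tuning them to the budget, as in Berger's method [5], removes the monotonicity step.

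The simplification is that three separate arguments become uses of one, and the two high-fidelity bounds share their only calculation. Eq. 3 already had a very short proof, so the saving lies in the high-fidelity regime.

We have treated only equally likely states. In particular, Eq. 5 does not address the Dirichlet ensembles of Ref. [9].

## Appendix: Supplementary Information

### 1. Rows and columns

Since $\ln z\le z-1$, a non-negative random variable with mean at most one has expected logarithm at most zero. On pairs $(x,y)$ of positive probability, put

$$
Z=\frac{w(x,y)\,p(y)}{p(y|x)},\qquad\text{so that}\qquad \mathbb E[\ln Z]=\mathbb E[\ln w]-I.
$$

If the columns of $w$ average to one, then

$$
\mathbb E[Z]\le\sum_y p(y)\,\frac1N\sum_x w(x,y)=1,
$$

which proves Eq. 2b. If the rows average to one and $p(y|x)=w(x,y)/N$, then $Z=Np(y)$. Thus $\mathbb E[1/Z]\le\sum_y1/N=1$, which proves Eq. 2a. ∎

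### 2. High-fidelity regime

For $0\le c\le1$, let $w$ equal $N(1-c)$ on the diagonal and $Nc/(N-1)$ off it. All rows and columns average to one. A codebook with error probability $\epsilon=\Pr(y\ne x)$ has

$$
\mathbb E[\ln w]=(1-\epsilon)\ln\big(N(1-c)\big)+\epsilon\ln\frac{Nc}{N-1}, \tag{A1}
$$

which is $F_N(c)$ when $\epsilon=c$.

Take $c=D/\bar d$. The codebook $w/N$ has $\epsilon=c$ and $\mathbb E[d]=c\bar d=D$, so the row bound gives Eq. 6a.

Take $c=D/d_{\min}\le1-1/N$. Every admissible codebook has $\epsilon\le c$, because $\epsilon\,d_{\min}\le\mathbb E[d]$. The first logarithm in Eq. A1 is non-negative and the second is non-positive, so $\mathbb E[\ln w]\ge F_N(c)$. The column bound gives Eq. 6b.

For $c\le1-1/N$, the two expressions for $F_N$ give

$$
(1-c)\ln N-\ln2\le F_N(c)\le(1-c)\ln N.
$$

This proves each side of Eq. 7 when its ratio, $D/d_{\min}$ or $D/\bar d$, is at most $1-1/N$. Past that point the lower bound is negative, and the upper bound holds because $R(D)\le F_N(1-1/N)=0$. ∎

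### 3. Low-fidelity regime

Let $w(x,y)=N/N_D(x)$ when $d(x,y)\le D$, and zero otherwise. The rows average to one, and the codebook $w/N$ never incurs a penalty above $D$. The row bound is then Eq. 3.

Eq. 4 needs the law of large numbers in all rows at once. In a random environment, for any bounded measurable $f$ on $[0,\infty)$, almost surely

$$
\text{all row and column averages of } f(d(x,y)) \text{ tend uniformly to }\langle f(\xi)\rangle. \tag{A2}
$$

To see this, use Hoeffding's inequality [12]: the mean of $n$ independent variables lying in an interval of length $L$ differs from its expectation by $\delta$ or more with probability at most $2e^{-2n\delta^2/L^2}$. Applied to the off-diagonal entries of all $2N$ rows and columns, it gives a total failure probability of at most $4Ne^{-2(N-1)\delta^2/L^2}$. This is summable in $N$ for every $\delta>0$, and the diagonal entry shifts an average by at most $L/N$. The Borel–Cantelli lemma gives Eq. A2.

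Taking $f$ to be the indicator of $[0,D]$ shows that $N_D(x)/N\to\Pr(\xi\le D)$ uniformly in $x$, so Eq. 3 implies Eq. 4. This completes the proof of the theorem. ∎

### 4. Exact asymptotics in random environments

We apply Eq. A2 to only countably many functions, so for a fixed $D$ all the limits below hold together almost surely.

*Proof of Eq. 5.* Let $g(\beta)=\langle e^{\beta(D-\xi)}\rangle$. This function is positive and convex. By dominated convergence, it is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Since $D>a$, we have $\Pr(\xi<D)>0$, so $g(\beta)\to\infty$ as $\beta\to\infty$. Let $\beta_*$ be the largest minimizer of $g$, and fix $\beta>\beta_*$. Convexity gives $g'(\beta)>0$.

Put $k(x,y)=e^{\beta(D-d(x,y))}$, with row averages $r_x$ and column averages $s_y$. Both $e^{\beta(D-t)}$ and $(D-t)e^{\beta(D-t)}$ are bounded for $t\ge0$. By Eq. A2, $r_x$ and $s_y$ tend uniformly to $g(\beta)$, and the row averages of $(D-d)k$ tend uniformly to $g'(\beta)$.

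The column bound with $w=k/s_y$ shows that every admissible codebook has

$$
I\ge\beta\big(D-\mathbb E[d]\big)-\mathbb E[\ln s_y]\ge-\ln\max_y s_y.
$$

For $w=k/r_x$, the codebook $w/N$ has

$$
D-\mathbb E[d]=\frac1N\sum_x\frac1{r_x}\cdot\frac1N\sum_y\big(D-d(x,y)\big)k(x,y)\;\longrightarrow\;\frac{g'(\beta)}{g(\beta)}>0.
$$

It is therefore admissible for large $N$, and the row bound gives $I\le\beta(D-\mathbb E[d])-\mathbb E[\ln r_x]$. Combining the two estimates,

$$
-\ln g(\beta)\le\liminf_{N\to\infty}R(D)\le\limsup_{N\to\infty}R(D)\le-\ln g(\beta)+\frac{\beta g'(\beta)}{g(\beta)}.
$$

Now let $\beta$ decrease to $\beta_*$ along a sequence. If $\beta_*>0$, the last term tends to zero because $g'(\beta_*)=0$. If $\beta_*=0$, it does so because $0<g'(\beta)\le g'(1)$ for $0<\beta\le1$. Both ends therefore tend to $-\ln g(\beta_*)$. ∎

*Proof of Eq. 8.* The lower bound follows from Eq. 7 and $d_{\min}\ge a$. For the upper bound, fix $t>a$, put $c=D/t<1$, and take

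$$
w(x,y)=(1-c)N\,\mathbf 1\{y=x\}+\frac{cN}{N_t(x)}\,\mathbf 1\{d(x,y)\le t\}.
$$

The rows average to one, and the codebook $w/N$ has $\mathbb E[d]\le ct=D$. Let $m=\min_xN_t(x)$. The diagonal has probability at most $1-c+1/m$, and there $w\le N$. Elsewhere $w\le N/m$. The row bound gives

$$
R(D)\le\left(1-c+\frac1m\right)\ln N+\ln\frac Nm.
$$

By Eq. A2, $m/N\to\Pr(\xi\le t)>0$, so $\limsup R(D)/\ln N\le1-D/t$. Let $t$ decrease to $a$ along a sequence. ∎

## References

[1] S. E. Marzen and S. DeDeo. The evolution of lossy compression. arXiv:1506.06138, 2015.

[2] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, part 4, 142–163, 1959.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[4] S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. arXiv:1702.05985, 2017.

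[5] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

[6] R. E. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 18:460–473, 1972.

[7] D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. *Advances in Neural Information Processing Systems*, 16, 2003.

[8] B. Poole, S. Ozair, A. van den Oord, A. A. Alemi, and G. Tucker. On variational bounds of mutual information. arXiv:1905.06922, 2019.

[9] S. Marzen and S. DeDeo. Weak universality in sensory tradeoffs. arXiv:1606.04057, 2016.

[10] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[11] R. G. Gallager. *Information Theory and Reliable Communication*, Sec. 4.3. Wiley, 1968.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
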